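\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\one}{\boldsymbol{1}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\hp}{\widehat p}
\newcommand{\hq}{\widehat q}

\title{A Short Proof of Near-Optimal Chord Selection\\
on Weighted Cycles of Small Resistance Discrepancy}
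\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Agents that communicate around a weighted ring can reach consensus faster when one extra link is placed well. Deng, Chang, and Yang proved that, for bounded conductances, small resistance discrepancy $\delta_n$, and a link that is not too weak, the near-antipodal chord with the largest Fiedler-vector jump gives almost the largest possible gain in algebraic connectivity. We give a short proof of their theorem by finite-dimensional linear algebra. The discrepancy bounds, entry by entry, the difference between the effective resistances of the weighted cycle and those of the uniform cycle, and this one comparison supplies the spectral estimates that the theorem needs. The proof also gives a stronger result. For arbitrary positive conductances, if $\delta_n\le1/3000$ and the chord resistance is at most the total resistance of the cycle, the selected chord achieves at least a fraction $1-3000\,\delta_n$ of the optimal gain. The earlier error term was of order $\sqrt{\delta_n}$ at best, with a constant depending on the conductance ratio.
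\end{abstract}

\textbf{Keywords}: Weighted cycles; algebraic connectivity; edge addition; effective resistance; Fiedler vector; discrepancy.

\section{Introduction}\label{sec:introduction}

In a network of agents that average their states with their neighbors, disagreement decays at a rate given by the algebraic connectivity $\lambda_1$ of the communication graph~\cite{Fiedler1973,OlfatiSaber2007}. A ring is cheap to maintain but has small $\lambda_1$, so it is natural to ask where an extra link should go. One link can raise $\lambda_1$ no further than the next Laplacian eigenvalue $\lambda_2$. The aim is to come close to this ceiling with a simple selection rule.

For general graphs, a standard heuristic joins two vertices across which the Fiedler vector has a large jump~\cite{Ghosh2006}. For unweighted cycles, asymptotically optimal placements of any fixed number of edges are known~\cite{PerezShen2026}, although a single edge gains nothing there because $\lambda_1=\lambda_2$. For weighted cycles, Deng, Chang, and Yang~\cite[Theorem~4.8]{DCY2026} showed that maximizing the Fiedler jump over nearly antipodal pairs is near-optimal. They assume that the conductances are bounded, that resistance is spread almost evenly around the ring, and that the chord is not too weak. Theirs is the only proof of this theorem that we know.

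That proof passes through a continuous circle parametrized by resistance. Related continuum reductions are used for one-dimensional random walks~\cite{Faggionato2009}. Vectors are interpolated to functions, and their norms, means, and inner products are transferred by quadrature. A Sobolev inequality then identifies the first two eigenvectors as a sine and a cosine with a common phase, and a further argument separates $\lambda_3$ from $\lambda_2$. Altogether the verification takes twelve auxiliary statements~\cite[Appendix~A]{DCY2026}.

We stay in $\mathbb R^n$ and compare the weighted cycle with the uniform cycle of the same total resistance. The argument has three steps.
\begin{itemize}[leftmargin=1.5em]
\item \emph{Comparison.} The two Laplacians may be far apart. Their pseudoinverses are close, because effective resistance is a Lipschitz function of arc resistance.
\item \emph{Modes.} Weyl's inequality then locates $\lambda_1,\lambda_2,\lambda_3$ at once. The eigenvalue equation shows that each of the first two eigenvectors has nearly the same jumps as its projection onto the first Fourier plane.
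\item \emph{Selection.} By Bessel's inequality, the squared jumps of these two eigenvectors sum to at most about $8/n$. At the selected chord the first jump accounts for almost all of this, so the second is small. No phases have to be matched.
\end{itemize}

The paper makes two contributions.
\begin{enumerate}[leftmargin=1.6em]
\item It proves the full theorem of~\cite{DCY2026} from four short lemmas, without interpolation, quadrature, or function spaces. No result of~\cite{DCY2026} is assumed.
\item In the same small-discrepancy regime, it improves the error from $\sqrt{\delta_n}$ to $\delta_n$, removes the error term due to the width of the search window, and drops the bounds on the conductances. All constants are absolute.
\end{enumerate}

Several ingredients are borrowed. The reduction to a large first jump and a small second jump, the near-antipodal test pair, and the use of maximality to suppress the second jump come from~\cite{DCY2026}. Lemma~\ref{lem:rank_one} is a form of their two-mode comparison theorem, proved here by Cauchy--Schwarz in place of the secular equation. The relation between resistances and the pseudoinverse is classical~\cite{GutmanXiao2004,Klein1993}. Our Euclidean eigenvector estimate is the Davis--Kahan argument~\cite{DavisKahan1970}, and passing from such estimates to coordinate bounds is a familiar step in entrywise perturbation theory~\cite{Eldridge2017,Fan2016}. What we add is the comparison with the uniform cycle, which makes these tools apply directly to the chord problem.

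\textbf{Organization.}
Section~\ref{sec:prelim} fixes notation and the selection rule. Section~\ref{sec:resistance} states the comparison, Section~\ref{sec:algconn} states the near-optimality results, and Section~\ref{sec:conclusion} contains closing remarks. The two spectral lemmas are in Appendix~\ref{app:auxiliary}, and the remaining proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

\subsection{Weighted cycles and resistance discrepancy}

Consider a cycle on $n\ge4$ vertices, indexed by the integers modulo $n$. The edge $\{i,i+1\}$ has conductance $c_i>0$ and resistance $r_i:=1/c_i$. Put
\[
S:=\sum_{i=0}^{n-1}r_i,\qquad
\bar r:=\frac Sn,\qquad
r_{\max}:=\max_i r_i,\qquad
A_{p,\ell}:=\sum_{j=0}^{\ell-1}r_{p+j}\quad(1\le\ell\le n).
\]
Distance along the cycle is measured by $d_R(p,p+\ell):=\min\{A_{p,\ell},\,S-A_{p,\ell}\}$. As in~\cite{DCY2026}, the \emph{discrepancy} $\delta_n$ is defined by
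\begin{equation}\label{eq:discrepancy}
D:=\max_{p,\ell}\Bigl|A_{p,\ell}-\frac{\ell}{n}S\Bigr|,
\qquad
\delta_n:=\frac{D+r_{\max}}{S}.
\end{equation}
Since $r_{\max}\ge\bar r$, we always have $\delta_n\ge1/n$.

\subsection{Laplacian spectrum and effective resistance}

Let $\be_i$ be the standard basis vectors and $\one$ the all-ones vector. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\bx\|_1:=\sum_i|x_i|\le\sqrt n\,\|\bx\|$. The Laplacian
\[
L:=\sum_{i=0}^{n-1}c_i(\be_i-\be_{i+1})(\be_i-\be_{i+1})^\top
\]
has eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$. Fix any corresponding orthonormal eigenbasis $\bu_0=\one/\sqrt n,\bu_1,\dots,\bu_{n-1}$. Thus $\bu_1$ is an arbitrary unit Fiedler vector, and the pseudoinverse is $L^\dagger=\sum_{k\ge1}\lambda_k^{-1}\bu_k\bu_k^\top$.

For a pair of vertices $(p,q)$, set $\bb:=\be_p-\be_q$. The \emph{jump} of the $k$th mode is $\beta_k=\beta_k(p,q):=\bb^\top\bu_k$, and the effective resistance is
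\begin{equation}\label{eq:resistance}
R_{pq}:=\bb^\top L^\dagger\bb=\sum_{k\ge1}\frac{\beta_k^2}{\lambda_k}.
\end{equation}
The series and parallel laws give
\begin{equation}\label{eq:parallel}
R_{p,p+\ell}=\frac{A_{p,\ell}(S-A_{p,\ell})}{S}\in\Bigl[0,\frac S4\Bigr].
\end{equation}
We also use Weyl's inequality~\cite[Section~4.3]{HornJohnson2012}: the $k$th largest eigenvalues of two real symmetric matrices $X$ and $Y$ differ by at most $\|X-Y\|$.

\subsection{Problem statement: selecting one chord}

Joining $p$ and $q$ by an edge of conductance $w>0$ produces the gain
\[
\Delta_{p,q}(w):=\lambda_1(L+w\bb\bb^\top)-\lambda_1(L).
\]
A pair is an \emph{admissible chord} if its vertices are distinct and nonadjacent. Let $\Delta^\star(w)$ be the largest gain of an admissible chord, and let $\gamma:=\lambda_2-\lambda_1$. For a window width $\zeta\ge r_{\max}$, the rule of~\cite{DCY2026} selects any
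\begin{equation}\label{eq:rule}
(\hp,\hq)\in\operatorname*{arg\,max}_{(p,q)\in\mathcal A_\zeta}|\beta_1(p,q)|,
\qquad
\mathcal A_\zeta:=\Bigl\{(p,q):\Bigl|d_R(p,q)-\frac S2\Bigr|\le\zeta\Bigr\}.
\end{equation}

\begin{problem}[Loss of the selection rule]
Bound $\Delta^\star(w)-\Delta_{\hp,\hq}(w)$ when $\delta_n$ is small.
\end{problem}

\section{Effective Resistance and the Uniform Cycle}\label{sec:resistance}

\subsection{Notation for the uniform cycle}

Let $L_\circ$ be the Laplacian of the cycle whose edges all have resistance $\bar r$. Its eigenvalues are $(4/\bar r)\sin^2(\pi m/n)$ for $0\le m<n$. The smallest positive one is
\begin{equation}\label{eq:lambda_circ}
\lambda_\circ:=\frac4{\bar r}\sin^2\frac\pi n\le\frac{40}{nS}.
\end{equation}
Its eigenspace is the first Fourier plane $\mathcal F\subset\one^\perp$, whose unit vectors are
\begin{equation}\label{eq:fourier}
\Bigl(\sqrt{2/n}\,\cos(2\pi i/n-\phi)\Bigr)_{i=0}^{n-1},\qquad\phi\in\mathbb R.
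\end{equation}
We normalize both pseudoinverses by the same factor:
\[
G:=\lambda_\circ L^\dagger,\qquad H:=\lambda_\circ L_\circ^\dagger.
\]
For $n\ge6$ we have $\sin^2(2\pi/n)/\sin^2(\pi/n)=4\cos^2(\pi/n)\ge3$, and therefore
\begin{equation}\label{eq:H}
H\bv=\bv\quad(\bv\in\mathcal F),
\qquad
\bz^\top H\bz\le\tfrac13\|\bz\|^2\quad(\bz\perp\mathcal F).
\end{equation}

\subsection{Comparison of the pseudoinverses}

The following estimate replaces the passage to the continuous circle.

\begin{lemma}[Comparison with the uniform cycle]\label{lem:comparison}
For all $\bx,\by\perp\one$,
\begin{equation}\label{eq:comparison}
|\bx^\top(G-H)\by|\le\frac{20\,\delta_n}{n}\|\bx\|_1\|\by\|_1,
\qquad
|\bx^\top H\by|\le\frac5n\|\bx\|_1\|\by\|_1.
\end{equation}
In particular, $\|G-H\|\le20\,\delta_n$.
\end{lemma}

\section{Algebraic Connectivity}\label{sec:algconn}

\subsection{A rank-one inequality}

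A chord nearly reaches the ceiling $\gamma$ if the first mode has a large jump across it and the second mode has a small one. We need the following form of~\cite[Theorem~4.5]{DCY2026}.

\begin{lemma}[Distance to the ceiling]\label{lem:rank_one}
For every pair $(p,q)$ and every $w>0$, we have $\Delta_{p,q}(w)\le\gamma$. If moreover $\lambda_3\ge2\lambda_2$ and $\gamma(1/w+2R_{pq})\le\beta_1^2/2$, then
\[
\bigl(\gamma-\Delta_{p,q}(w)\bigr)\beta_1^2\le2\gamma\beta_2^2.
\]
\end{lemma}

\subsection{Near-optimality under small discrepancy}

Appendix~\ref{app:auxiliary} derives from Lemma~\ref{lem:comparison} the estimates needed to apply Lemma~\ref{lem:rank_one} at the selected pair. They lead to our main result.

\begin{theorem}[Near-optimal selection with absolute constants]\label{thm:main}
Let the conductances be arbitrary positive numbers with $\delta_n\le1/3000$. Let $w\ge1/S$ and $\zeta\ge r_{\max}$, and choose $(\hp,\hq)$ by~\eqref{eq:rule}. Then
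\begin{equation}\label{eq:main}
\Delta^\star(w)-\Delta_{\hp,\hq}(w)
\le\gamma-\Delta_{\hp,\hq}(w)
\le3000\,\delta_n\,\gamma
\le3000\,\delta_n\,\frac wn.
\end{equation}
In particular, $\Delta_{\hp,\hq}(w)\ge(1-3000\,\delta_n)\Delta^\star(w)$.
\end{theorem}

The next statement is~\cite[Theorem~4.8]{DCY2026}, with explicit values for the constants $\delta_0$, $n_0$, and $C$. There these constants are allowed to depend on $\kappa$ and $C_w$.

\begin{corollary}[The theorem of Deng, Chang, and Yang]\label{cor:DCY}
Given $\kappa\ge1$ and $C_w>0$, put $\delta_0:=1/3000$, $n_0:=\lceil C_w\rceil$, and $C:=3000$. Suppose that $1\le c_i\le\kappa$ for all $i$, that $1/w\le C_w\bar r$, that $\delta_n\le\delta_0$, and that $n\ge n_0$. For $r_{\max}\le\zeta\le S/8$, any pair chosen by~\eqref{eq:rule} is an admissible chord, and
\[
0\le\Delta^\star(w)-\Delta_{\hp,\hq}(w)
\le C(\lambda_2-\lambda_1)\Bigl[\Bigl(\frac\zeta S\Bigr)^2+\sqrt{\delta_n}\Bigr]
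\le C\,\frac wn\Bigl[\Bigl(\frac\zeta S\Bigr)^2+\sqrt{\delta_n}\Bigr].
\]
The value $\zeta=r_{\max}$ lies in the permitted range, and for it the loss is at most $C(w/n)\sqrt{\delta_n}$.
\end{corollary}

\begin{remark}[Ratio form and the unrestricted rule]
The last assertion of Theorem~\ref{thm:main} gives the ratio bound of~\cite[Corollary~4.9]{DCY2026} without its extra hypothesis $\Delta^\star(w)\ge c_0\gamma$. Also, $\mathcal A_{S/2}$ contains every pair. Hence, for $\delta_n\le1/3000$ and $w\ge1/S$, the bound~\eqref{eq:main} also holds for the rule that joins a largest and a smallest entry of $\bu_1$.
\end{remark}

\subsection{Near-optimality for random conductances}

As in~\cite{DCY2026}, concentration turns the deterministic theorem into a probabilistic one. The exponent $1/4$ in~\cite[Theorem~4.10]{DCY2026} becomes $1/2$.

\begin{corollary}[High-probability version]\label{cor:random}
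Let $c_0,\dots,c_{n-1}$ be i.i.d.\ with values in $[1,\kappa]$. Let $x\ge0$, and suppose that
\[
\varepsilon_n:=2\kappa\sqrt{\frac{x+\log n}{n}}\le\frac1{3000}.
\]
Then, with probability at least $1-2e^{-2x}$, the bounds~\eqref{eq:main} hold with $\varepsilon_n$ in place of $\delta_n$, for all $w\ge1/S$ and all $\zeta\ge r_{\max}$.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

Small discrepancy makes the pseudoinverse of a weighted cycle a small entrywise perturbation of a circulant matrix. Near-optimality of the Fiedler-maximizing chord, for $w\ge1/S$, then follows from the inequalities of Weyl, Bessel, and Cauchy--Schwarz. The conductances enter only through $S$ and $\delta_n$, which explains why their ratio plays no role.

The constants were chosen for ease of checking. The condition $\delta_n\le1/3000$ forces $n\ge3000$, so our theorem does not cover the smaller rings tested numerically in~\cite{DCY2026}. We do not claim that the linear dependence on $\delta_n$ is best possible.

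\appendix

\section{Auxiliary results for Section~\ref{sec:algconn}}\label{app:auxiliary}

In this appendix we write $\delta:=\delta_n$ and assume $\delta\le1/3000$. Then $n\ge3000$, so~\eqref{eq:H} applies. Let $\Pi$ be the orthogonal projection onto $\mathcal F$. By~\eqref{eq:fourier}, every pair $(p,q)$ satisfies
\begin{equation}\label{eq:Pib}
\|\Pi\bb\|=\max_{\bv\in\mathcal F,\ \|\bv\|=1}(v_p-v_q)\le\sqrt{8/n}.
\end{equation}
For $k=1,2$, split $\bu_k=\bv_k+\bz_k$ with $\bv_k:=\Pi\bu_k$. Both parts are orthogonal to $\one$.

\subsection{The first two modes}

\begin{lemma}[Low eigenvalues and eigenvectors]\label{lem:modes}
We have $\lambda_3\ge2\lambda_2$ and $\gamma\le1/(nS)$. For $k=1,2$ and every pair $(p,q)$,
\begin{equation}\label{eq:remainder}
\|\bz_k\|\le40\,\delta,
\qquad
|\bb^\top\bz_k|\le\frac{600\,\delta}{\sqrt n}.
\end{equation}
\end{lemma}

\begin{proof}
For $1\le k<n$, the $k$th largest eigenvalue of $G$ is $g_k:=\lambda_\circ/\lambda_k$. By Lemma~\ref{lem:comparison}, \eqref{eq:H}, and Weyl's inequality,
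\[
|g_1-1|\le20\delta,\qquad|g_2-1|\le20\delta,\qquad g_3\le\tfrac13+20\delta.
\]
Thus $g_1\ge g_2\ge0.99$ and $g_3\le0.34$, so $\lambda_3\ge2\lambda_2$. By~\eqref{eq:lambda_circ},
\[
\gamma=\lambda_\circ\frac{g_1-g_2}{g_1g_2}
\le\frac{40}{nS}\cdot\frac{40\delta}{0.99^2}\le\frac1{nS}.
\]

Now let $k\in\{1,2\}$. Since $H\bv_k=\bv_k$, the equation $G\bu_k=g_k\bu_k$ can be written as
\begin{equation}\label{eq:key}
g_k\bz_k=(G-H)\bu_k+(1-g_k)\bv_k+H\bz_k.
\end{equation}
Take the inner product of~\eqref{eq:key} with $\bz_k$. As $\bz_k\perp\mathcal F$, this gives
\[
g_k\|\bz_k\|^2\le20\delta\|\bz_k\|+\tfrac13\|\bz_k\|^2,
\]
so $\|\bz_k\|\le40\delta$. Next take the inner product of~\eqref{eq:key} with $\bb$. Bound the middle term by~\eqref{eq:Pib}. Bound the other two by~\eqref{eq:comparison}, using $\|\bb\|_1\le2$, $\|\bu_k\|_1\le\sqrt n$, and $\|\bz_k\|_1\le40\delta\sqrt n$. The result is
\[
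g_k|\bb^\top\bz_k|\le\frac{(40+20\sqrt8+400)\,\delta}{\sqrt n}\le\frac{500\,\delta}{\sqrt n}.
\]
Dividing by $g_k\ge0.99$ completes the proof.
\end{proof}

\subsection{Jumps across a chord}

\begin{lemma}[The first mode nearly exhausts the available jump]\label{lem:jumps}
\leavevmode
\begin{enumerate}
\item[\textnormal{(i)}] Every pair satisfies $\sqrt{\beta_1^2+\beta_2^2}\le(1+300\delta)\sqrt{8/n}$.
\item[\textnormal{(ii)}] Some pair in $\mathcal A_{r_{\max}}$ satisfies $\beta_1\ge(1-300\delta)\sqrt{8/n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\beta_k=(\Pi\bb)^\top\bu_k+\bb^\top\bz_k$ for $k=1,2$. The triangle inequality in $\mathbb R^2$, Bessel's inequality for $\bu_1,\bu_2$, and the bounds~\eqref{eq:Pib} and~\eqref{eq:remainder} give
\[
\sqrt{\beta_1^2+\beta_2^2}
\le\|\Pi\bb\|+\sqrt2\,\frac{600\delta}{\sqrt n}
\le(1+300\delta)\sqrt{8/n}.
\]

(ii) By~\eqref{eq:fourier}, the $i$th entry of $\bv_1$ is $\|\bv_1\|\sqrt{2/n}\cos\theta_i$, where $\theta_i:=2\pi i/n-\phi$ for some $\phi$. By~\eqref{eq:remainder}, $\|\bv_1\|\ge1-40\delta$. Pick an integer $p$ with $|\theta_p|\le\pi/n\le\pi\delta$. Let $\ell$ be the least index with $A_{p,\ell}\ge S/2$, and put $q:=p+\ell$. Then $|A_{p,\ell}-S/2|\le r_{\max}$, so $(p,q)\in\mathcal A_{r_{\max}}$. Moreover,
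\[
\Bigl|\frac\ell n-\frac12\Bigr|\le\frac{D+r_{\max}}S=\delta.
\]
Hence $|\theta_q-\pi|\le3\pi\delta$, and $\cos\theta_p-\cos\theta_q\ge2-4\pi\delta$. Therefore
\[
\beta_1=\bb^\top\bv_1+\bb^\top\bz_1
\ge\Bigl[(1-40\delta)(1-2\pi\delta)-\frac{600\delta}{\sqrt8}\Bigr]\sqrt{8/n}
\ge(1-300\delta)\sqrt{8/n}.\qedhere
\]
\end{proof}

\section{Proofs of main-text statements}\label{app:proofs}

The proofs of Lemmas~\ref{lem:comparison} and~\ref{lem:rank_one} do not use Appendix~\ref{app:auxiliary}.

\subsection{Proof of Lemma~\ref{lem:comparison}}

\begin{proof}
We have $R_{ij}=L^\dagger_{ii}+L^\dagger_{jj}-2L^\dagger_{ij}$, and the entries of $\bx$ and of $\by$ sum to zero. Hence
\[
\bx^\top G\by=-\frac{\lambda_\circ}2\sum_{i,j}R_{ij}\,x_iy_j.
\]
The same identity holds for $H$ and the effective resistances $R^\circ_{ij}$ of the uniform cycle. By~\eqref{eq:parallel}, $R_{i,i+\ell}$ and $R^\circ_{i,i+\ell}$ are the values of $a\mapsto a(S-a)/S$ at $A_{i,\ell}$ and at $\ell S/n$. This function is $1$-Lipschitz on $[0,S]$, so
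\[
|R_{ij}-R^\circ_{ij}|\le D\le\delta_nS,
\qquad
0\le R^\circ_{ij}\le S/4.
\]
Since $\lambda_\circ/2\le20/(nS)$, both bounds in~\eqref{eq:comparison} follow. The operator-norm bound follows from the first of them, because $(G-H)\one=0$ and $\|\bx\|_1\le\sqrt n\,\|\bx\|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rank_one}}

\begin{proof}
The new algebraic connectivity $\mu$ is the minimum of $\bx^\top L\bx+w(\bb^\top\bx)^2$ over unit vectors $\bx\perp\one$. The span of $\bu_1,\bu_2$ contains a unit vector orthogonal to $\bb$, so $\mu\le\lambda_2$. Thus $d:=\gamma-\Delta_{p,q}(w)=\lambda_2-\mu$ is nonnegative.

For the second claim we may assume $d>0$. A minimizer $\bx=\sum_{k\ge1}a_k\bu_k$ then has $a_1\ne0$, since otherwise $\mu\ge\lambda_2$. It satisfies
\[
w(\bb^\top\bx)^2+\sum_{k\ge2}(\lambda_k-\mu)a_k^2=(\mu-\lambda_1)a_1^2\le\gamma a_1^2.
\]
Applying Cauchy--Schwarz to $\beta_1a_1=\bb^\top\bx-\sum_{k\ge2}\beta_ka_k$ therefore gives
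\[
\beta_1^2a_1^2\le\Bigl(\frac1w+\sum_{k\ge2}\frac{\beta_k^2}{\lambda_k-\mu}\Bigr)\gamma a_1^2.
\]
For $k\ge3$ we have $\lambda_k-\mu\ge\lambda_k/2$, so by~\eqref{eq:resistance} these terms contribute at most $2R_{pq}$ to the sum. After cancelling $a_1^2$ we obtain
\[
\beta_1^2\le\gamma\Bigl(\frac1w+2R_{pq}\Bigr)+\frac{\gamma\beta_2^2}d
\le\frac{\beta_1^2}2+\frac{\gamma\beta_2^2}d,
\]
and so $d\beta_1^2\le2\gamma\beta_2^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Put $t:=300\delta_n\le1/10$, and evaluate all jumps at $(\hp,\hq)$. Since $\mathcal A_\zeta\supseteq\mathcal A_{r_{\max}}$, maximality and Lemma~\ref{lem:jumps}(ii) give
\[
\beta_1^2\ge\frac8n(1-t)^2\ge\frac{32}{5n}.
\]
Lemma~\ref{lem:jumps}(i) then gives
\[
\beta_2^2\le\frac8n\bigl[(1+t)^2-(1-t)^2\bigr]=\frac{32t}n\le5t\,\beta_1^2.
\]
By Lemma~\ref{lem:modes} and~\eqref{eq:parallel}, we have $\lambda_3\ge2\lambda_2$ and
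\[
\gamma\Bigl(\frac1w+2R_{\hp\hq}\Bigr)\le\frac1{nS}\Bigl(S+\frac S2\Bigr)=\frac3{2n}\le\frac{\beta_1^2}2.
\]
So Lemma~\ref{lem:rank_one} applies and yields $\gamma-\Delta_{\hp,\hq}(w)\le10t\gamma=3000\,\delta_n\gamma$. The remaining assertions follow from $\Delta^\star(w)\le\gamma\le1/(nS)\le w/n$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:DCY}}

\begin{proof}
We have $d_R(\hp,\hq)\ge3S/8>r_{\max}$, so $\hp$ and $\hq$ are distinct and nonadjacent. This gives $\Delta_{\hp,\hq}(w)\le\Delta^\star(w)$. Since $1/w\le C_wS/n\le S$, Theorem~\ref{thm:main} applies. All the upper bounds follow from~\eqref{eq:main} and $\delta_n\le\sqrt{\delta_n}$. Finally, $r_{\max}\le\delta_nS\le S/8$, so $\zeta=r_{\max}$ is permitted.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:random}}

\begin{proof}
Hoeffding's inequality~\cite{Hoeffding1963} states that a sum of $n$ independent variables, each confined to an interval of length at most $1$, differs from its mean by more than $s$ with probability at most $2e^{-2s^2/n}$. The quantity $A_{p,\ell}-\ell S/n$ is such a sum, because each $r_i\in(0,1]$ appears in it with a coefficient in $[-1,1]$. Its mean is zero. Take $s:=\sqrt{n(x+\log n)}\ge1$. A union bound over the $n^2$ pairs $(p,\ell)$ shows that $D\le s$ with probability at least $1-2e^{-2x}$. On this event, $S\ge n/\kappa$ and $r_{\max}\le1$ give $\delta_n\le\kappa(s+1)/n\le\varepsilon_n$, and Theorem~\ref{thm:main} applies.
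\end{proof}

\end{document}
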